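\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\newcommand{\bM}[1]{\boldsymbol{#1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Glin}{\Gamma_{\mathrm{lin}}}
\newcommand{\Gti}{\Gamma_{\mathrm{ti}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\Peq}{P_{\mathrm{eq}}}
\newcommand{\Seq}{\Sigma_{\mathrm{eq}}}
\newcommand{\wo}{\widehat{\omega}}
\newcommand{\one}{\bM{1}}
\newcommand{\modL}[1]{\mathbb{M}_{\Lambda}\left[#1\right]}

\begin{document}
\title{The AWGN BC with Correlated Noises: Linear Feedback via Green Functions and Plane Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-feedback coding over the $K$-user Additive White Gaussian Noise Broadcast Channel (AWGN-BC) with noiseless feedback. The noise covariance is arbitrary, and if its rank is $r$ we view it as $K$ points in $\RR^r$. For time-invariant feedback filters and arbitrary codebooks, we determine the rate region at every power: its support function is given by a pluricomplex Green function. The resulting sum-rate pre-log is the infimum of degree per unit multiplicity over hypersurfaces that pass through the $K$ points and miss the origin. We prove that time-varying linear feedback cannot improve this pre-log when $r\le2$, and improves it by a factor of at most $r$ in general. For fixed $r$ and almost every covariance, the linear-feedback pre-log is therefore of order $K^{1/r}$. For almost every covariance of rank two it equals $48/17$ with eight users and, by the recent proof of Nagata's conjecture, $\sqrt K$ with $K\ge9$ users, whereas LQG codes attain only $O(\log K)$. Our schemes retain their pre-log over an active Multiple Access (MAC) feedback link whose SNR is a large enough power of the forward SNR.
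\end{abstract}

\section{Introduction}
The classical feedback codes for the AWGN-BC use Linear Feedback Coding (LFC), in which the input is a codeword plus a linear function of past outputs. Ozarow and Leung \cite{OL} gave the first such code. Kramer \cite{Kramer} extended it to many users, and Elia \cite{Elia} and Ardestanizadeh, Minero and Franceschetti \cite{LQG} improved it by control-theoretic methods, the latter with the LQG code. For independent noises, Belhadj Amor, Steinberg and Wigger \cite{Duality} found the two-user LFC capacity region and the symmetric $K$-user LFC sum capacity.

Less is known for correlated noises, although this is where feedback helps most. Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW} found the high-SNR sum capacity for two users, and the pre-log for $K$ users and a covariance of rank one. For rank $r$, the pre-log is at most $K-r+1$, with equality for a specially chosen covariance \cite{LQG}. These results do not say what linear feedback achieves for a given covariance, even of rank two. Correlation also arises from noise in the feedback link. Ben-Yishai and Shayevitz \cite{BS} reduced the AWGN-BC with AWGN-MAC feedback to LFC with noiseless feedback, at the price of a noise term common to the receivers. Their equivalent channel is thus correlated even if the original one is not, and the strength of their reduction depends on the best LFC scheme for correlated noises.

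This paper addresses that problem. Write the noise covariance as $AA^T$, and regard the rows of $A$ as points $a_1,\ldots,a_K\in\RR^r$. A feedback filter is then a holomorphic disc through the origin, and user $k$ gains rate whenever the disc passes through $a_k$. We obtain three results.
\begin{itemize}
\item For time-invariant filters, the largest weighted sum rate at any power is given by a Green function with poles over the $a_k$ (Theorem~\ref{thm:green}).
\item The corresponding pre-log is determined by the degrees of polynomials that vanish to high order at the $a_k$ but not at the origin. For $r\le2$ it is optimal among all LFC schemes, including time-varying ones. For larger $r$ the sum pre-log is optimal among them within a factor $r$ (Theorem~\ref{thm:prelog}).
\item With forward power $P$ and MAC feedback of SNR $P^\alpha$, the reduction of \cite{BS} attains the smaller of $\alpha$ and this sum pre-log. For $r\le 2$ it attains no more (Theorem~\ref{thm:mac}).
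\end{itemize}
For generic noise of rank two, computing the LFC pre-log turns out to be the problem on plane curves that Nagata posed in his work on Hilbert's fourteenth problem \cite{Nagata}. Its recent solution \cite{OpenAI,Tevelev} gives the value $\sqrt K$ for $K\ge10$.

Several ingredients are borrowed. Reading a rate from the zeros of a filter is the frequency-domain form of the Schalkwijk--Kailath scheme \cite{SK,Elia,Kim}. The theory of extremal discs is due to Poletsky and to L\'arusson and Sigurdsson \cite{Poletsky,LS}. The link between Green functions, degrees of hypersurfaces and Nagata's problem was developed by Nivoche \cite{Nivoche}, following Waldschmidt and others \cite{Waldschmidt}. Our contribution is the coding theorems and converses that identify these quantities with feedback rates.

\section{Preliminaries}
Rates are in nats per real channel use. We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\int$ for the average over the unit circle. An \emph{analytic disc} is a map $f$ holomorphic near the closed unit disc, and $\|f\|^2=\int|f|^2$. A rational function is \emph{stable} if it has no pole in the closed unit disc.

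\subsection{Plurisubharmonic Functions}
An upper semicontinuous function on a domain in $\CC^s$ is \emph{plurisubharmonic} (psh) if it is subharmonic, or identically $-\infty$, along every complex line. We say that a psh function $u$ has a \emph{pole of weight $\nu$} at $a$ if $u(z)\le\nu\ln|z-a|+O(1)$ near $a$. Equivalently, its Lelong number at $a$ is at least $\nu$. We use four known facts.
\begin{itemize}
\item \emph{Poisson--Jensen inequality.} Let $f$ be an analytic disc and let $d_j$ be distinct points of the open unit disc. If $u$ has a pole of weight $\nu_j$ at $f(d_j)$, and $f-f(d_j)$ vanishes to order $\mu_j$ at $d_j$, then
\begin{align}\label{eq:PJ}
u(f(0))\le\int u\circ f+\sum_j\nu_j\mu_j\ln|d_j|.
\end{align}
\item \emph{Disc formula} \cite{LS}, \cite[Theorem 3.1]{DF}. Let $\chi\ge0$ be a function on a domain $\Omega$. Let $g$ be the supremum of all psh $u\le0$ having a pole of weight $\chi(x)$ at every $x\in\Omega$. This \emph{pluricomplex Green function} belongs to the same class, and
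\begin{align}\label{eq:disc}
g(x)=\inf_f\sum_{|\zeta|<1}\chi(f(\zeta))\ln|\zeta|,
\end{align}
where $f$ ranges over the analytic discs in $\Omega$ with $f(0)=x$.
\item \emph{Minimum principle} \cite{Kiselman}. Let $u(z,w)$ be psh on a convex domain in $\CC^r\times\CC$. If both $u$ and the domain are invariant under imaginary translations of $w$, then $\inf_wu(z,w)$ is psh or identically $-\infty$.
\item \emph{Ohsawa--Takegoshi theorem} \cite{OT}. If $u$ is psh on the ball $|z|<\rho$ in $\CC^r$ and $u(0)>-\infty$, there is a holomorphic $f$ on this ball with $f(0)=1$ and
\begin{align}\label{eq:OT}
\int_{|z|<\rho}|f|^2e^{-2u}\,dV\le c_r\rho^{2r}e^{-2u(0)},
\end{align}
where $c_r$ depends only on $r$.
\end{itemize}

\subsection{Plane Curves}
The next lemma belongs to the classical theory of determinantal representations \cite{Beauville,KV}. We prove the form that we need.

\begin{lemma}\label{lem:pencil}
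Let $F\in\CC[z_1,z_2]$ have degree $\delta\ge1$, with $F(0)\ne0$. There are $\delta\times\delta$ matrices $A_1,A_2$ such that, for every $z\in\CC^2$, the corank of $I-z_1A_1-z_2A_2$ is at least the multiplicity of $F$ at $z$.
\end{lemma}
\begin{proof}
By taking direct sums we may assume that $F$ is irreducible. Work on the normalization of the projective curve $F=0$, and let $p$ be its genus. The homogeneous coordinates $x_0,x_1,x_2$, with $z_i=x_i/x_0$, are sections of a line bundle $\mathcal H$ of degree $\delta$. A general line bundle $\mathcal L$ of degree $p-1$ has $H^0(\mathcal L)=H^1(\mathcal L)=0$. Then $\mathcal V=H^0(\mathcal L\mathcal H)$ has dimension $\delta$. Arrange a basis of $\mathcal V$ in a column $\bM s$.

Since $F(0)\ne0$, the sections $x_1,x_2$ have no common zero. They give an exact sequence $0\to\mathcal L\to(\mathcal L\mathcal H)^{\oplus2}\to\mathcal L\mathcal H^2\to0$, so $H^0(\mathcal L\mathcal H^2)=x_1\mathcal V+x_2\mathcal V$. Hence $x_0\bM s=(x_1A_1+x_2A_2)\bM s$ for some matrices $A_1,A_2$.

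Let $z$ have multiplicity $\mu$, and put $y_i=x_i-z_ix_0$. The divisor $\Delta$ of common zeros of $y_1,y_2$ has degree $\mu$, and $x_0$ vanishes nowhere on it. Choose $i$ with $y_i\not\equiv0$. As $H^1(\mathcal L)=0$, restriction from $\mathcal V$ to the divisor of $y_i$ is surjective, and hence so is restriction to $\Delta$. The latter has a kernel of dimension $\delta-\mu$. The identity
\[
x_0(I-z_1A_1-z_2A_2)\bM s=(y_1A_1+y_2A_2)\bM s
\]
puts every entry of $(I-z_1A_1-z_2A_2)\bM s$ in that kernel. The matrix therefore has rank at most $\delta-\mu$.
\end{proof}

\section{Setup}
A transmitter holds independent uniform messages $W=(W_1,\ldots,W_K)$. At time $t$, receiver $k$ observes
\[
Y_{k,t}=X_t+Z_{k,t}.
\]
The real noise vectors are i.i.d.\ in time, zero-mean Gaussian, with covariance $\Sigma$ of rank $r$. Write $\Sigma=AA^T$, where $A\in\RR^{K\times r}$ has rows $a_k$. Then
\[
Z_{k,t}=\sum_{i=1}^ra_{k,i}G_{i,t},
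\]
where the $G_{i,t}$ are independent standard Gaussians and are linear functions of the noises at time $t$. We assume throughout that the $a_k$ are nonzero and distinct. This excludes only noiseless receivers and receivers with identical outputs, which can be merged. ``Almost every covariance of rank $r$'' refers to Lebesgue measure on $A$.

With \emph{noiseless feedback}, $X_t$ is a function of $W$ and all past outputs. With \emph{MAC feedback}, receiver $k$ sends a function $\widetilde X_{k,t}$ of its outputs up to time $t$, with average power at most $\widetilde P$. The transmitter then sees only the past values of
\[
\widetilde Y_t=\sum_k\widetilde X_{k,t}+\widetilde Z_t,
\]
where $\widetilde Z$ is independent white Gaussian noise of variance $\widetilde\sigma^2$. We put $S=\widetilde P/\widetilde\sigma^2$ and allow common randomness, as in \cite{BS}. Feedback is noiseless unless stated otherwise.

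In both cases a code of length $n$ must satisfy $\sum_t\Expt X_t^2\le nP$. A tuple $(R_1,\ldots,R_K)$ is achievable if there are codes whose rates tend to it, and in which each receiver $k$ decodes $W_k$ with vanishing error probability.

\section{Coding Schemes}
\subsection{LFC Schemes}
We use the definition of \cite{Duality}, written in terms of the noises. An LFC scheme sends
\begin{align}\label{eq:LFC}
\bM X=\bM C(W)-\sum_{i=1}^rM_i\bM G_i,
\end{align}
where the $M_i$ are strictly lower triangular $n\times n$ matrices. These matrices, the codebook element $\bM C$ and the decoders are otherwise arbitrary. The sum in \eqref{eq:LFC} is the \emph{feedback element}. The outputs and the power constraint are
\begin{align}\label{eq:out}
\bM Y_k=\bM C+\sum_i(a_{k,i}I-M_i)\bM G_i,\qquad \Expt|\bM C|^2+\sum_i\|M_i\|_F^2\le nP.
\end{align}
For positive weights $\nu=(\nu_1,\ldots,\nu_K)$, let $\Glin(\nu,P)$ be the supremum of $\sum_k\nu_kR_k$ over tuples achievable by LFC schemes. The \emph{LFC pre-log} is
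\[
\glin=\limsup_{P\to\infty}\frac{\Glin(\one,P)}{\frac12\ln P}.
\]

\subsection{Time-Invariant LFC Schemes}
Combine each two consecutive real symbols into a complex symbol, divided by $\sqrt2$. The power constraint is still $P$, and the $G_{i,t}$ become standard circular Gaussians. A \emph{filter} is a vector $b(\zeta)$ of $r$ stable rational functions with complex coefficients and $b(0)=0$. Let $T$ be the $n\times n$ lower shift matrix. A sequence of schemes is \emph{time-invariant} if, over $n$ complex uses, it has the form \eqref{eq:LFC} with $M_i=b_i(T)$ for a filter that does not depend on $n$. The codebooks and decoders remain arbitrary. This class contains all codes without feedback, and the LQG codes.

Let $\mathcal C_{\mathrm{ti}}(P)$ be the closed convex hull of the tuples achievable in this class, and let $\Gti(\nu,P)$ be the maximum of $\sum_k\nu_kR_k$ over it. Clearly $\Gti\le\Glin$.

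\begin{lemma}\label{lem:SK}
Let $b$ be an analytic disc in $\CC^r$ with $b(0)=0$ and $\|b\|^2<P$. Let $d_1,\ldots,d_J$ be distinct points of the open unit disc with $b(d_j)=a_{k(j)}$. Then the rates
\begin{align}\label{eq:rates}
R_k=\sum_{j:\,k(j)=k}\ln\frac1{|d_j|}
\end{align}
are achievable by a time-invariant scheme. Its error probability is $O(e^{-cn^2})$ for some $c>0$, its codewords have bounded energy, and its feedback element has variance at most a fixed $v<P$ at all times.
\end{lemma}
\begin{proof}
We may assume that $b$ is a polynomial. Indeed, a Taylor polynomial of high degree needs only a small Lagrange correction to restore the values at $0,d_1,\ldots,d_J$, so $\|b\|^2<P$ is preserved.

Identify a sequence indexed by $t=0,\ldots,n-1$ with its generating polynomial in $\zeta$. Encode $W_k$ into points $\theta_j$, one for each $j$ with $k(j)=k$, where $\theta_j$ lies on a grid of spacing $n|d_j|^n$ in the unit square. Let $C(\zeta)$ be the polynomial of degree less than $J$ with $C(d_j)=\theta_j$. Its energy is bounded, and the feedback element has variance at most $\|b\|^2$. The power constraint thus holds for large $n$.

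Receiver $k$ obtains
\[
Y_k(\zeta)=C(\zeta)+\sum_i(a_{k,i}-b_i(\zeta))G_i(\zeta)+\zeta^nE(\zeta),
\]
where the last term removes the part of the convolution that falls after the block. The polynomial $E$ has bounded degree and Gaussian coefficients of bounded variance. If $k(j)=k$, then $Y_k(d_j)=\theta_j+d_j^nE(d_j)$, and rounding recovers $\theta_j$ except with probability $O(e^{-cn^2})$. The grid has $e^{o(n)}|d_j|^{-2n}$ points and the block takes $2n$ real uses, which gives \eqref{eq:rates}.
\end{proof}

\subsection{Modulo-Lattice LFC Schemes}
For MAC feedback with $S>1$, the \emph{equivalent channel} of \cite{BS} has noiseless feedback and parameters
\[
\Peq=P-P/S,\qquad \Seq=\Sigma+(P/S)\one\one^T.
\]
Theorem 1 of \cite{BS} is stated for two users and constant power. We repeat its argument in the form needed here.

\begin{lemma}\label{lem:reduction}
Any rates that Lemma~\ref{lem:SK} gives for the equivalent channel are achievable on the original channel with MAC feedback.
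\end{lemma}
\begin{proof}
Write the scheme for the equivalent channel as $\bM X'=\bM C-\sum_kB_k(\bM Y_k-\bM X')$, with strictly lower triangular $B_k$. Solving for $\bM X'$ gives $X'_t=C'_t(W)-\sum_kL_{k,t}$, where $L_{k,t}$ is a linear function of the past outputs of receiver $k$.

Run $n$ copies in parallel, so that round $t$ consists of $n$ symbols, and interleave two such groups to leave time for feedback. Take a lattice $\Lambda\subset\RR^n$ of second moment $\widetilde P$ that is good for coding, quantization and covering \cite{ELZ}. Put $\kappa=(\widetilde P/P)^{1/2}$. Before round $t$, receiver $k$ sends $\modL{\kappa\bM L_{k,t}+\bM V_{k,t}}$, where $\mathbb M_\Lambda$ is reduction modulo $\Lambda$ and the $\bM V_{k,t}$ are independent uniform dithers. This signal has power $\widetilde P$. The transmitter sends
\[
\bM C_t+\kappa^{-1}\mathbb M_\Lambda\Big[\kappa(\bM C'_t-\bM C_t)-\widetilde{\bM Y}+\sum_k\bM V_{k,t}\Big]
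=\bM C_t+\kappa^{-1}\modL{\kappa(\bM X'_t-\bM C_t)-\widetilde{\bM Z}}.
\]

Couple this system to one in which the last modulo operation is omitted. There the input is $\bM X'_t-\kappa^{-1}\widetilde{\bM Z}$, so each copy runs exactly on the equivalent channel. The operand has i.i.d.\ Gaussian entries of variance at most $\kappa^2v+\widetilde\sigma^2<\kappa^2\Peq+\widetilde\sigma^2=\widetilde P$. It thus leaves the Voronoi cell with probability exponentially small in $n$. The two systems agree unless this happens in some round, and a union bound over rounds and copies shows that the error probability vanishes. The coupled system has power at most $v+P/S+o(1)<P$. Since the actual inputs are polynomially bounded in $n$, the exceptional event adds only $o(1)$ to the power.
\end{proof}

\section{Main Results}
\subsection{The Time-Invariant Rate Region}
Consider the convex domain
\[
\Omega=\{(z,w)\in\CC^r\times\CC:\ \mathrm{Re}\,w>|z|^2\},
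\]
which is biholomorphic to a ball. Let $g_\nu$ be its Green function with a pole of weight $\nu_k$ at every point with $z=a_k$, for each $k$.

\begin{theorem}\label{thm:green}
For every $K$, $\Sigma$ and $P>0$, and all positive weights $\nu$,
\[
\Gti(\nu,P)=-g_\nu(0,P).
\]
Hence $\mathcal C_{\mathrm{ti}}(P)$ consists of the nonnegative tuples with $\sum_k\nu_kR_k\le-g_\nu(0,P)$ for all positive $\nu$.
\end{theorem}

\begin{proof}
Write $g=g_\nu$ and $\Gamma(P)=-g(0,P)$. The function
\[
u_k(z,w)=\tfrac12\ln\frac{|z-a_k|^2}{\mathrm{Re}\,w-|z|^2+|z-a_k|^2}
\]
is negative on $\Omega$. It is psh because the denominator is positive and real-affine. Thus $g\ge\sum_k\nu_ku_k$, and $\Gamma$ is finite. By its definition $g$ does not depend on $\mathrm{Im}\,w$, so $\Gamma$ is concave. Being nonnegative on $(0,\infty)$, it is also nondecreasing.

\emph{Achievability.} An analytic disc $(b,w)$ in $\Omega$ with center $(0,P)$ satisfies $b(0)=0$ and $\|b\|^2<\int\mathrm{Re}\,w=P$. It meets each set $z=a_k$ finitely often. By Lemma~\ref{lem:SK} and \eqref{eq:disc}, such discs achieve weighted sum rates arbitrarily close to $\Gamma(P)$.

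The converse has three steps. We show that $g$ dominates superposition coding, bound the rates of a given filter, and combine the two.

\emph{Step 1.} Let $\lambda\ge0$ be a supergradient of $\Gamma$ at $P$, and put
\[
U(z)=\inf_{x>|z|^2}\{g(z,x)+\lambda x\}.
\]
Then $U(0)=\lambda P-\Gamma(P)$. By the minimum principle $U$ is psh on $\CC^r$. Fixing $x$ shows that it has a pole of weight $\nu_k$ at $a_k$.

Consider a scalar BC without feedback and with noise variances $|a_k-z|^2$. For powers $p_k\ge0$ and an ordering $\prec$ of the users, put
\begin{align}\label{eq:sup}
\Psi(z)=\sum_k\frac{\nu_k}2\ln\Big(1+\frac{p_k}{|a_k-z|^2+\sum_{j\prec k}p_j}\Big).
\end{align}
The weighted sum rates of superposition coding have this form. Let $\phi(z)\in[0,\infty]$ be the supremum of $\Psi(z)-\lambda\sum_kp_k$ over all powers and orderings. We claim that
\begin{align}\label{eq:U}
U(z)\le\lambda|z|^2-\phi(z).
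\end{align}

To see this, let $\psi(z,p)=-g(z,|z|^2+p)\ge0$ for $p>0$. This is infinite when $z$ is one of the $a_k$. For any other $z$, fix $k$ and $s>0$, and put
\begin{gather*}
d=\big(1+s/|a_k-z|^2\big)^{-1/2},\qquad
z(\zeta)=a_k+\frac{z-a_k}{d}\cdot\frac{d-\zeta}{1-d\zeta},\\
w(\zeta)=|z|^2+p+s+2a_k\cdot(z(\zeta)-z).
\end{gather*}
Then $z(0)=z$ and $z(d)=a_k$. Moreover,
\[
\mathrm{Re}\,w(\zeta)-|z(\zeta)|^2=p+s+|z-a_k|^2-|z(\zeta)-a_k|^2\ge p,
\]
with equality on the unit circle. So this disc lies in $\Omega$, and \eqref{eq:PJ} gives
\begin{align}\label{eq:DP}
\psi(z,p+s)\ge\frac{\nu_k}2\ln\Big(1+\frac s{|a_k-z|^2}\Big)+\int\psi(z(\zeta),p).
\end{align}
On the circle $z(\zeta)$ has mean $z$ and variance $s$, so $\int|a_j-z(\zeta)|^2=|a_j-z|^2+s$ for every $j$. Now induct on the number of users with $p_k>0$, applying \eqref{eq:DP} with $s=p_k$ to the first of them. Each term of \eqref{eq:sup} is convex in its noise variance, so Jensen's inequality gives $\psi(z,p+\sum_kp_k)\ge\Psi(z)$. Letting $p\to0$ proves \eqref{eq:U}.

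\emph{Step 2.} Fix a filter $b$ and a tuple achievable with it. Factor $f_k=a_k-b$ as $f_k=q_kh_k$. Here $q_k$ is the polynomial with $q_k(0)=1$ whose zeros are those of the vector $f_k$ in the closed unit disc, with multiplicity. The vector $h_k$ is stable and has no zero there. By Jensen's formula,
\[
\rho_k:=\int\ln|q_k|=\sum_{q_k(d)=0}\ln\frac1{|d|}.
\]
We will show that
\begin{align}\label{eq:filter}
\sum_k\nu_kR_k\le\sum_k\nu_k\rho_k+\int\phi(b)+\lambda(P-\|b\|^2).
\end{align}

Let $T_\theta$ be the unitary matrix obtained by placing $e^{\mathrm i\theta}$ in the upper right corner of $T$. Its eigenvalues $\zeta_1,\ldots,\zeta_n$ are the $n$th roots of $e^{\mathrm i\theta}$. For a fixed stable $f$, the matrices $f(T)$ and $f(T_\theta)$ have bounded norm, and their difference has bounded rank. These bounds and the error terms below are uniform in $\theta$. Define
\[
\bM Y'_k=\bM C+\sum_if_{k,i}(T_\theta)\bM G_i.
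\]
There is an orthogonal projection $\Pi$ of bounded corank with $\Pi b_i(T)=\Pi b_i(T_\theta)$ for all $i$, so that $\Pi\bM Y_k=\Pi\bM Y'_k$. By Fano's inequality,
\begin{align}\label{eq:split}
2nR_k\le I(W_k;\bM Y'_k)+I(W;\bM Y_k\mid\Pi\bM Y_k)+o(n).
\end{align}

In the eigenbasis of $T_\theta$, the channel from $\bM C$ to the $\bM Y'_k$ consists of $n$ parallel complex Gaussian BCs with noise variances $|a_k-b(\zeta_j)|^2$. We ignore the finitely many $\theta$ for which one of these vanishes. The tuple $(I(W_k;\bM Y'_k))_k$ is achievable on this channel without feedback, by outer codes over the independent symbols $W_k$. The capacity region of parallel Gaussian BCs is attained by allocating power among them and using superposition coding on each \cite{Tse,WSS}. Therefore
\begin{align}\label{eq:parallel}
\tfrac12\sum_k\nu_kI(W_k;\bM Y'_k)\le\lambda\Expt|\bM C|^2+\sum_j\phi(b(\zeta_j)),
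\end{align}
and $\Expt|\bM C|^2\le n(P-\|b\|^2)+o(n)$ by \eqref{eq:out}.

For the other term of \eqref{eq:split}, let $\Sigma_k=\sum_if_{k,i}(T)f_{k,i}(T)^*$, and let $\Sigma_k^\Pi$ be its compression to the range of $\Pi$. The vector $(I-\Pi)\bM Y_k$ has bounded dimension and energy $O(n)$. Hence
\[
I(W;\bM Y_k\mid\Pi\bM Y_k)\le\ln\det\Sigma_k^\Pi-\ln\det\Sigma_k+O(\ln n).
\]
The matrix $\Sigma_k^\Pi$ is also a compression of $\sum_if_{k,i}(T_\theta)f_{k,i}(T_\theta)^*$, whose eigenvalues are $|f_k(\zeta_j)|^2$. By interlacing,
\[
\ln\det\Sigma_k^\Pi\le\sum_j\ln\big(|f_k(\zeta_j)|^2+1/n\big)+O(\ln n).
\]
Since $\det q_k(T)=1$, we have $\det\Sigma_k=\det H$ with $H=\sum_ih_{k,i}(T)h_{k,i}(T)^*$. There are stable $e_i$ with $\sum_ih_{k,i}e_i=1$, so the eigenvalues of $H$ are bounded away from zero and infinity. The same holds with $T_\theta$ in place of $T$, and this replacement changes $H$ by a matrix of bounded rank. Thus $\ln\det\Sigma_k=\sum_j\ln|h_k(\zeta_j)|^2+O(1)$, and
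\begin{align}\label{eq:narrow}
I(W;\bM Y_k\mid\Pi\bM Y_k)\le\sum_j\ln\frac{|f_k(\zeta_j)|^2+1/n}{|h_k(\zeta_j)|^2}+O(\ln n).
\end{align}

Substitute \eqref{eq:parallel} and \eqref{eq:narrow} into \eqref{eq:split} and average over $\theta$. Each sum over $j$ becomes $n$ times an average over the circle. By monotone convergence, the right side of \eqref{eq:narrow} becomes $2n\rho_k+o(n)$. This proves \eqref{eq:filter}.

\emph{Step 3.} Apply \eqref{eq:PJ} to $U$ and $b$, and use \eqref{eq:U}:
\[
\lambda P-\Gamma(P)=U(0)\le\lambda\|b\|^2-\int\phi(b)-\sum_k\nu_k\rho_k.
\]
So the right side of \eqref{eq:filter} is at most $\Gamma(P)$. Finally, $\mathcal C_{\mathrm{ti}}(P)$ is closed, convex and closed under lowering rates, so its support function at positive weights determines it.
\end{proof}

\subsection{The Pre-Log}
For a vector $m$ of positive integers, let $\omega(m)$ be the least degree of a polynomial $F\in\CC[z_1,\ldots,z_r]$ that has multiplicity at least $m_k$ at each $a_k$ and satisfies $F(0)\ne0$. Multiplying polynomials shows that $\omega$ is finite and subadditive. We may therefore define
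\[
\wo(m)=\lim_{\ell\to\infty}\frac{\omega(\ell m)}\ell=\inf_{\ell\ge1}\frac{\omega(\ell m)}\ell,\qquad\wo=\wo(\one).
\]
Without the condition at the origin, $\wo$ would be the \emph{Waldschmidt constant} of the points.

\begin{theorem}\label{thm:prelog}
Let $\Sigma$ have rank $r$, and let $m$ be a vector of positive integers.
\begin{enumerate}
\item[(a)] $\Gti(m,P)/(\frac12\ln P)\to\wo(m)$ as $P\to\infty$.
\item[(b)] If $r\le2$, then also $\Glin(m,P)/(\frac12\ln P)\to\wo(m)$. In particular, $\glin=\wo$.
\item[(c)] For every $r$, we have $\wo\le\glin\le\omega(\one)\le r\,\wo$.
\end{enumerate}
\end{theorem}

In a time-varying scheme the matrices $M_i$ need not commute, and there is no disc to which \eqref{eq:PJ} could be applied. The following converse uses coranks of matrices in place of orders of vanishing.

\begin{lemma}\label{lem:det}
Let $\bM F(z)$ be an $N\times N$ matrix of polynomials of degree at most $\delta$, where $\delta\ge1$. Suppose that $\det\bM F(0)\ne0$ and that $\bM F(a_k)$ has corank at least $m_k$ for each $k$. Then for all $P\ge1$,
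\[
\Glin(m,P)\le\frac{N\delta}2\ln P+c,
\]
where $c$ depends only on $\bM F$ and the points.
\end{lemma}
\begin{proof}
Consider a scheme \eqref{eq:LFC} over $n$ real uses. Put
\[
E_k=[\,a_{k,1}I-M_1,\ \ldots,\ a_{k,r}I-M_r\,],\qquad\Sigma_k=E_kE_k^T.
\]
Since $a_k\ne0$, one block of $E_k$ is invertible, and hence so is $\Sigma_k$. Let $Q=\Expt\bM C\bM C^T$ and $Q_k=Q^{1/2}\Sigma_k^{-1}Q^{1/2}$. Order the users so that $m_1\ge\cdots\ge m_K$, and put $D_k=\ln\det(I+\sum_{j\le k}Q_j)$.

\emph{Step 1: a single determinant.} Receiver $k$ sees $\bM C$ in Gaussian noise of covariance $\Sigma_k$. Its error probability is unchanged if these noises are made independent across receivers \cite{Sato}. Letting the first $k$ receivers then cooperate gives $2n\sum_{j\le k}R_j\le D_k+o(n)$. Summation by parts yields
\begin{align}\label{eq:abel}
2n\sum_km_kR_k\le\sum_km_k(D_k-D_{k-1})+o(n).
\end{align}
Choose orthogonal projections $\Pi_k$ on $\CC^N$ of rank $m_k$ with $\Pi_k\bM F(a_k)=0$. For $B\succeq0$, the ratio $\det(H+B)/\det H$ is nonincreasing in $H\succ0$. Apply this with $B=\Pi_k\otimes Q_k$ and
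\[
I+\sum_{j<k}\Pi_j\otimes Q_j\preceq I\otimes\Big(I+\sum_{j<k}Q_j\Big).
\]
For the larger matrix the logarithm of the ratio is $m_k(D_k-D_{k-1})$. For the smaller one the ratios telescope. With $J=\sum_k\Pi_k\otimes\Sigma_k^{-1}$, we get
\begin{align}\label{eq:single}
\sum_km_k(D_k-D_{k-1})\le\ln\det\big(I+(I\otimes Q)J\big)\le Nn\ln2+\ln\det(I+PJ).
\end{align}
The last step uses $\mathrm{tr}\,Q\le nP$ and the inequality $\det(I+HB)\le\det(I+H)\det(I+B)$ for $H,B\succeq0$.

\emph{Step 2: substituting the feedback matrices.} Write $\bM F(z)=\sum_\beta F_\beta z^\beta$, and define
\[
\widehat F=\sum_\beta F_\beta\otimes M_1^{\beta_1}\cdots M_r^{\beta_r}.
\]
Every nonempty product of the $M_i$ is strictly lower triangular, so
\begin{align}\label{eq:causal}
\det\widehat F=(\det\bM F(0))^n.
\end{align}
For any such product,
\[
M_{i_1}\cdots M_{i_l}-a_{k,i_1}\cdots a_{k,i_l}I
=\sum_{s=1}^l a_{k,i_1}\cdots a_{k,i_{s-1}}(M_{i_s}-a_{k,i_s}I)M_{i_{s+1}}\cdots M_{i_l}.
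\]
Hence $\widehat F-\bM F(a_k)\otimes I=(I\otimes E_k)H_k$, where the $n\times n$ blocks of $H_k$ are fixed linear combinations of products of at most $\delta-1$ of the $M_i$. Since $\Pi_k\bM F(a_k)=0$ and $E_k^T\Sigma_k^{-1}E_k$ is an orthogonal projection,
\[
\widehat F^*(\Pi_k\otimes\Sigma_k^{-1})\widehat F=H_k^*(\Pi_k\otimes E_k^T\Sigma_k^{-1}E_k)H_k\preceq H_k^*H_k.
\]
Stack $\widehat F,\sqrt PH_1,\ldots,\sqrt PH_K$ vertically into a matrix $\Phi$ with $Nn$ columns. Then
\begin{align}\label{eq:stack}
|\det\widehat F|^2\det(I+PJ)\le\det(\Phi^*\Phi).
\end{align}

\emph{Step 3: the power constraint.} Let $\tau(B)$ be the sum of the singular values of $B$, each raised to the power $1/\delta$. The matrix $P^{-\delta/2}\Phi$ is a sum of boundedly many terms $B_0\otimes B_1\cdots B_\delta$. Here $B_0$ has bounded size and norm, and each other factor is $I$ or some $M_i/\sqrt P$. By \eqref{eq:out}, these factors have Frobenius norm at most $\sqrt n$, and thus trace norm at most $n$. H\"older's inequality for singular values gives $\tau(B_1\cdots B_\delta)\le n$, and $\tau$ is subadditive by Rotfel'd's inequality \cite{Bhatia}. So $\tau(P^{-\delta/2}\Phi)\le c_1n$. By the inequality of arithmetic and geometric means,
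\[
\ln\det(\Phi^*\Phi)\le Nn(\delta\ln P+c_2).
\]
Combine this with \eqref{eq:abel}--\eqref{eq:stack} and divide by $2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prelog}]
Let $F$ attain the degree $\delta=\omega(\ell m)$. For a suitable constant $c$, the function
\[
\ell^{-1}\Big(\ln|F(z)|-\tfrac\delta2\ln(1+\mathrm{Re}\,w)-c\Big)
\]
is psh and nonpositive on $\Omega$, with poles of weight $m_k$ on $z=a_k$. It is therefore at most $g_m$. By Theorem~\ref{thm:green},
\begin{align}\label{eq:upper}
\Gti(m,P)\le\frac{\omega(\ell m)}{\ell}\cdot\tfrac12\ln P+O(1).
\end{align}

For the lower bound we use Demailly's approximation method \cite{Demailly} and a Schwarz lemma of the kind found in \cite{Waldschmidt,Nivoche}. Fix $j\ge1$, and put $\ell=j+r-1$, $\rho=\sqrt P$ and $\Gamma=\Gti(m,P)$, with $P$ large. Apply \eqref{eq:OT} to $u(z)=\ell g_m(z,P)$ on the ball $|z|<\rho$. Since $u\le0$ and $u(0)=-\ell\Gamma$, the mean value inequality gives
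\[
\sup_{|z|\le\rho/2}|f(z)|=O(e^{\ell\Gamma}).
\]
Also, $|f|^2|z-a_k|^{-2\ell m_k}$ is integrable near $a_k$. Thus $f$ vanishes there to order at least $\ell m_k-r+1\ge jm_k$.

Now let $\delta=\omega(jm)$. Consider the linear functionals given by the partial derivatives of order less than $jm_k$ at $a_k$, for all $k$. A polynomial of degree less than $\delta$ that is annihilated by all of them must vanish at the origin. On such polynomials, evaluation at the origin therefore equals a fixed linear combination $\mathcal D$ of these functionals. Write $f=f_0+f_1$, where $f_0$ consists of the Taylor terms at the origin of degree less than $\delta$. By Cauchy's estimates, $f_1=O(e^{\ell\Gamma}\rho^{-\delta})$ on a fixed ball with all the $a_k$ in its interior. Since $\mathcal Df=0$,
\[
1=f_0(0)=\mathcal Df_0=-\mathcal Df_1=O(e^{\ell\Gamma}\rho^{-\delta}).
\]
That is,
\begin{align}\label{eq:lower}
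\Gti(m,P)\ge\frac{\omega(jm)}{j+r-1}\cdot\tfrac12\ln P-O(1).
\end{align}
The constants in \eqref{eq:upper} and \eqref{eq:lower} do not depend on $P$. Letting $P$, and then $\ell$ or $j$, tend to infinity proves (a).

If $r=2$, apply Lemma~\ref{lem:pencil} to a polynomial attaining $\omega(\ell m)$. This gives a matrix of degree one and size $\omega(\ell m)$, which is the identity at the origin and has corank at least $\ell m_k$ at $a_k$. If $r=1$, do the same with a dummy second variable and set it to zero. Lemma~\ref{lem:det} now gives \eqref{eq:upper} with $\Glin$ in place of $\Gti$, which proves (b).

In (c), the first inequality follows from (a). The second is Lemma~\ref{lem:det} with $N=1$. The third follows from (a) and \eqref{eq:lower} with $j=1$.
\end{proof}

\begin{corollary}
If the real noises have equal variances, then $\glin\le2$ for any number of users and any correlations.
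\end{corollary}
\begin{proof}
If the variance is $\sigma^2$, the polynomial $\sigma^2-\sum_iz_i^2$ shows that $\omega(\one)\le2$.
\end{proof}

\subsection{MAC Feedback}
\begin{theorem}\label{thm:mac}
With MAC feedback and $S>2$, every sum rate below
\[
\min\big\{\Gti(\one,P/2),\ \tfrac12\ln(S/2)\big\}
\]
is achievable. In particular, if $S=P^\alpha$ with $\alpha>0$, the pre-log $\min\{\alpha,\wo\}$ is achievable. If $\Sigma$ has rank at most two, no LFC schemes for the equivalent channel have a larger pre-log.
\end{theorem}
\begin{proof}
Let $R>0$ be below this minimum. The proof of Theorem~\ref{thm:green} gives a disc $b$ with $\|b\|^2<P/2$ and points $d_j$ whose sum rate \eqref{eq:rates} exceeds $R$. Replacing $b(\zeta)$ by $b(t\zeta)$, $0<t\le1$, does not increase the norm, and changes the sum rate to $\sum_j\max\{0,\ln(t/|d_j|)\}$. By continuity we may assume that the sum rate is exactly $R$.

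The equivalent channel has the points $(a_k,\varepsilon)$, where $\varepsilon^2=P/S$. Let $\beta$ be the Blaschke product with zeros $d_j$, so that $|\beta(0)|=e^{-R}$. The disc
\[
\big(b,\ \varepsilon(1-\beta/\beta(0))\big)
\]
is centered at the origin and takes the value $(a_{k(j)},\varepsilon)$ at $d_j$. Its squared norm is $\|b\|^2+\varepsilon^2(e^{2R}-1)<\Peq$. If the new points do not span $\RR^{r+1}$, project the disc orthogonally onto their complex span, which preserves these values and does not increase the norm. Lemmas~\ref{lem:SK} and~\ref{lem:reduction} show that $R$ is achievable, and Theorem~\ref{thm:prelog}(a) gives the pre-log.

For the last claim, reveal all noises except the common one to the receivers of the equivalent channel. They then share a single AWGN channel, so the sum rate is at most $\frac12\ln(1+\Peq/\varepsilon^2)=\frac12\ln S$. Next, take an LFC scheme for the equivalent channel and delete the common noise from its feedback element. The result is an LFC scheme for $\Sigma$ with no more power. Each receiver can restore its former statistics by adding independent Gaussian noise. So the sum rate is also at most $\Glin(\one,P)$, and Theorem~\ref{thm:prelog}(b) applies.
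\end{proof}

\section{Examples - Generic Noises and a Grid}
\begin{corollary}\label{cor:generic}
Let $K\ge r$. For almost every covariance of rank $r$,
\[
\lfloor K^{1/r}\rfloor\le\wo\le K^{1/r},\qquad\wo\le\glin\le(r!\,K)^{1/r}.
\]
For almost every covariance of rank two, the LFC pre-log is
\[
\begin{array}{c|cccccccc}
K&2&3&4&5&6&7&8&\ge9\\ \hline
\glin&1&3/2&2&2&12/5&21/8&48/17&\sqrt K
\end{array}
\]
\end{corollary}
\begin{proof}
A nonzero polynomial is nonzero at almost every real point. So for almost every translate of a given configuration, dropping the condition $F(0)\ne0$ changes none of the degrees $\omega(\ell\one)$. By Fubini's theorem this holds for almost every configuration, and we may drop the condition.

A nonzero polynomial of degree at most $\delta$ with multiplicity at least $\ell$ at all points exists whenever $\binom{\delta+r}r>K\binom{\ell+r-1}r$. Taking $\ell\to\infty$ gives $\wo\le K^{1/r}$. Taking $\ell=1$ gives $\omega(\one)\le(r!K)^{1/r}$, and Theorem~\ref{thm:prelog}(c) applies.

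For fixed $\delta$ and $\ell$, the complex configurations that admit such a polynomial form an algebraic set. If one configuration lies outside it, then almost every real configuration does. On a grid of $s^r$ points, the multiplicities of a nonzero polynomial of degree $\delta$ sum to at most $\delta s^{r-1}$ \cite{DKSS}. A configuration containing a grid with $s=\lfloor K^{1/r}\rfloor$ thus requires $\delta\ge s\ell$. This proves the lower bound.

For $r=2$ we have $\glin=\wo$. For $K\le9$ general points of the plane, the least degree of a curve with multiplicity $\ell$ at each is $\lceil c_K\ell\rceil$, where $c_K$ is the tabulated value \cite{Harbourne}. For $K\ge10$ very general points, every curve of degree $\delta$ with multiplicities $\mu_k$ satisfies $\sum_k\mu_k<\delta\sqrt K$. This is Nagata's conjecture, proved in \cite{OpenAI} (see also \cite{Tevelev}). It gives $\delta>\ell\sqrt K$, and hence $\wo=\sqrt K$.
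\end{proof}

The result of \cite{OpenAI} is needed only to raise the lower bound from $\lfloor\sqrt K\rfloor$ to $\sqrt K$ for nonsquare $K\ge10$.

An LQG code \cite{LQG} has one unstable mode per user. In our terms, it uses one point $d_k$ with $b(d_k)=a_k$ for each $k$, and has rates $\ln(1/|d_k|)$. This restriction is costly.

\begin{corollary}
For almost every covariance of rank two, the rates \eqref{eq:rates} with one point per user have sum pre-log at most $2\ln(K+1)$. If the rates are equal, their sum pre-log is less than $2$.
\end{corollary}
\begin{proof}
Fix $j\le K$ and put $\delta=\lfloor j/2\rfloor$. Consider the tuples $(f(\zeta_1),\ldots,f(\zeta_j))\in\CC^{2j}$, where the $\zeta_i$ are arbitrary and $f:\CC\to\CC^2$ is a polynomial of degree at most $\delta$ with $f(0)=0$. Since the variable can be rescaled, they lie in an algebraic set of dimension at most $2\delta+j-1<2j$. For almost every configuration, every $j$-tuple of distinct $a_k$ is at positive distance from this set.

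Let $f$ be the Taylor polynomial of $b$ of degree $\delta$. For $|d|\le1/2$ we have $|b(d)-f(d)|\le2\sqrt P|d|^{\delta+1}$. Among any $j$ users, one must therefore have rate at most $\frac1{\delta+1}\cdot\frac12\ln P+O(1)$. So the $j$th largest rate has pre-log at most $2/(j+1)$. Sum over $j$ for the first claim, and take $j=K$ for the second.
\end{proof}

For some covariances our schemes have the optimal pre-log among all codes.

\begin{corollary}\label{cor:grid}
Let $s\ge2$, and let the $K=s^r$ points form the grid $\{1,\ldots,s\}^r$. The sum capacity with noiseless feedback, over all codes, has pre-log $K^{1/r}$. The same holds with MAC feedback if $S\ge P^s$.
\end{corollary}
\begin{proof}
The grid bound above gives $\wo\ge s$, so achievability follows from Theorems~\ref{thm:prelog} and~\ref{thm:mac}. For the converse, reveal $\bM G_2,\ldots,\bM G_r$ to all receivers. Those with $a_{k,1}=j$ then share the output $\bM X+j\bM G_1$. With any feedback, their rates sum to at most $\frac12\ln(1+P/j^2)$. There are $s$ such groups.
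\end{proof}

\begin{note}
Except in Corollary~\ref{cor:grid}, our converses concern linear feedback only. We have not determined whether time-varying LFC schemes can exceed the region of Theorem~\ref{thm:green} at finite power, or whether $\glin=\wo$ always holds for $r\ge3$.
\end{note}

\end{document}
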